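# Consistency of the validated Lasso from the perspective of a single comparison of test errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Fisher (2016a) bound the distance between the validation-tuned Lasso and the unpenalized least squares estimator, and conclude that both are $\mathcal L_2$-consistent when the number of regressors is small relative to the sample size. Their argument uses a Vapnik–Chervonenkis (VC) inequality, the von Bahr–Esseen inequality and the asymptotic theory of extremum estimators. In this paper, we give a proof that uses none of these. The bound follows from expanding one square, holds with probability one, and needs only one of its three terms. Consistency follows from one lemma, applied first to the training set and then to the test set. For a fixed population, the lemma needs only the law of large numbers. We also treat the case of more regressors than observations, and show by example which of the original statements need qualification.

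## 1. Introduction

Empirical work with many regressors usually calls for a penalty on model complexity, and the size of the penalty is usually chosen from the data. Consider the linear regression $Y=X\beta+u$ with $p$ regressors. Given a training set $(Y_t,X_t)$ of size $n_t$, the Lasso (Tibshirani, 1996) with penalty $\lambda\geqslant0$ is

$$
b_\lambda\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \frac1{n_t}\|Y_t-X_tb\|_2^2+\lambda\|b\|_1. \tag{1}
$$

Setting $\lambda=0$ gives the extremum estimator $b_{train}$, which is OLS when $X_t$ has full column rank. Validation returns the $b_\lambda$ that best fits a test set $(Y_s,X_s)$ of size $n_s$. We denote it by $b_{Lasso}$ and write $\widetilde n=\min\{n_t,n_s\}$.

Xu, Hong and Fisher (2016a), henceforth XHF, study this estimator through VC theory. Let $e_t=Y_t-X_tb_{train}$ and $e_s=Y_s-X_sb_{train}$. Their main result, Theorem 3, has two parts. The first is that, for $n_t\geqslant p$ and $\varpi\in(0,1)$, with probability $\varpi(1-1/n_t)$,

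$$
\|b_{train}-b_{Lasso}\|_2\leqslant
\sqrt{\left|\frac{\|e_t\|_2^2}{\rho n_t(1-\sqrt\epsilon)}-\frac{\|e_s\|_2^2}{\rho n_s}\right|}
+\sqrt{\frac{4}{\rho n_s}\|e_s^TX_s\|_\infty\|b_{train}\|_1}
+\sqrt{\frac{\varsigma}{\rho}}. \tag{2}
$$

Here $\epsilon$ is a VC complexity term and $\varsigma\geqslant0$ is a von Bahr–Esseen deviation term. In the normalization their proof uses, $\rho$ is the smallest eigenvalue of $X_s^TX_s/n_s$. The second part is that OLS and the Lasso converge to $\beta$ in the $\mathcal L_2$ norm if $p/\widetilde n\to0$. Their Theorem 4 is the counterpart for $p>n_t$, with a restricted eigenvalue in place of $\rho$.

In this paper, we prove both parts directly. XHF first bound the test error of $b_{train}$ by an inflated training error, and later subtract that same test error again. The first and third terms of (2), and the probability qualifier, come entirely from this detour. Without it the bound is deterministic. For consistency, we observe that OLS and validation do the same thing: each returns a vector that fits a sample at least as well as a good competitor chosen independently of that sample. For OLS the competitor is $\beta$, and for validation it is OLS. One lemma therefore covers both.

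Section 2 defines the estimators and records the comparisons we use. Section 3 states the results and relates them to earlier work. Section 4 gives examples that delimit the hypotheses, and section 5 concludes. Appendix 1 contains the proofs and Appendix 2 the algorithms.

## 2. Generalization error and model selection

### 2.1 Training error and generalization error

**Definition 1.** The **training error** and the **generalization error** of $b\in\mathbb R^p$ are

$$
\mathcal R_t(b)=\frac1{n_t}\|Y_t-X_tb\|_2^2,\qquad
\mathcal R_s(b)=\frac1{n_s}\|Y_s-X_sb\|_2^2 .
$$

Let $(x,y)$ be a draw from the population, standardized so that $\mathbb Ey^2=\mathbb Ex_j^2=1$. Put $\Sigma=\mathbb Exx^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Limits are taken as $\widetilde n\to\infty$, and the population, including $p$, may change with the sample size. An estimator $b$ is **$\mathcal L_2$-consistent** if $\|b-\beta\|_2\to0$ in probability.

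### 2.2 Model selection by validation

Fix a set of nonnegative penalties that contains $0$. It may be the grid in Appendix 2 or a continuum. For each penalty, choose a solution $b_\lambda$ of (1) using the training set only, and put $b_{train}=b_0$. Let $b_{Lasso}$ minimize $\mathcal R_s$ over these candidates. Then

$$
\mathcal R_s(b_{Lasso})\leqslant\mathcal R_s(b_{train})
\qquad\text{and}\qquad
\|b_{Lasso}\|_1\leqslant\|b_{train}\|_1 . \tag{3}
$$

The first inequality holds because $b_{train}$ is a candidate. The second is trivial if $\lambda=0$ is selected. For $\lambda>0$ it follows from

$$
\mathcal R_t(b_\lambda)+\lambda\|b_\lambda\|_1
\leqslant\mathcal R_t(b_{train})+\lambda\|b_{train}\|_1
\leqslant\mathcal R_t(b_\lambda)+\lambda\|b_{train}\|_1 .
$$

## 3. Generalization error and consistency of the Lasso

### Assumptions and identification

The finite-sample bound needs no statistical assumption. For consistency we adopt the four assumptions of XHF.

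**A1.** $y=x^T\beta+u$.

**A2.** $\mathbb E(ux)=0$.

**A3.** A regressor with $\beta_j\neq0$ is not a linear combination of the other regressors.

**A4.** All training and test observations are independent draws from one population.

XHF also use an eigenvalue condition and a moment condition, which enter (2) through $\rho$ and $\varsigma$. We state them explicitly, and drop the moment condition when the population is fixed.

**A5.** One of the following holds.

- (i) The population is fixed and $\Sigma$ is nonsingular.
- (ii) There are constants $\kappa>0$, $r>1$ and $\tau<\infty$, independent of the sample size, such that $\lambda_{\min}(\Sigma)\geqslant\kappa$ and

$$
\big(\mathbb E|y-x^Tb|^{2r}\big)^{1/r}\leqslant\tau\,\mathbb E(y-x^Tb)^2
\qquad\text{for all }b\in\mathbb R^p. \tag{4}
$$

Inequality (4) is the definition of $\tau$ in XHF's Lemma 2, written for squared loss over the linear model. Their consistency argument divides by $\rho$ and treats it as bounded away from zero. This implies our eigenvalue condition, because $\lambda_{\min}(\Sigma)\geqslant\mathbb E\rho$. Example 1 shows that neither half of A5(ii) can be omitted. Since A5 implies A3, we do not use A3 separately.

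The following lemma contains all the probability in the main theorem. It says that, within a subspace of small dimension, a vector that fits no worse than a consistent competitor is itself consistent.

**Lemma 1.** *Assume A1 to A5. Let $\mathcal R$ be the error on either of the two sets, and let $m$ be the size of that set. Suppose that a subspace $V\subseteq\mathbb R^p$ and a vector $w\in V$ are jointly independent of that set, with $\dim V=o_P(m)$ and $\|w\|_\Sigma=o_P(1)$. Then every random vector $\hat v\in V$ with $\mathcal R(\beta+\hat v)\leqslant\mathcal R(\beta+w)$ satisfies $\|\hat v\|_\Sigma=o_P(1)$.*

We can now state the main theorem. Write $\Delta=b_{train}-b_{Lasso}$.

**Theorem 1.** *(a) For every data set and every $p$,*

$$
\frac1{n_s}\|X_s\Delta\|_2^2\leqslant\frac4{n_s}\|e_s^TX_s\|_\infty\|b_{train}\|_1 . \tag{5}
$$

*Hence, for any $\rho>0$ such that $\rho\|\Delta\|_2^2\leqslant\|X_s\Delta\|_2^2/n_s$,*

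$$
\|b_{train}-b_{Lasso}\|_2\leqslant\sqrt{\frac4{\rho n_s}\|e_s^TX_s\|_\infty\|b_{train}\|_1}. \tag{6}
$$

*In particular, (2) holds whenever its right side is defined.*

*(b) Under A1 to A5, if $p/\widetilde n\to0$, then $b_{train}$ and $b_{Lasso}$ are both $\mathcal L_2$-consistent.*

Taking $\rho$ to be the smallest eigenvalue gives XHF's Theorem 3. Taking it to be their restricted eigenvalue, which by definition satisfies the condition in (a), gives the bound in their Theorem 4. Part (b) does not use the form of the penalty, so it also covers ridge and bridge estimators.

Part (a) holds for any two vectors that satisfy (3). XHF take (3) as given when $b_{train}$ is computed by forward selection regression (FSR). For their $K$-fold Corollaries 2 to 4, they take (3) as given with $\mathcal R_s$ averaged over the folds. Under the same premises our proof, averaged over the folds where appropriate, gives those bounds too, again without the first and last terms.

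It remains to consider consistency when $p>n_t$. Here XHF appeal to known consistency results for FSR, whose hypotheses go beyond A1 to A4. Some restriction on $\beta$ is needed, and FSR must be stopped early (Example 2). We use the following explicit condition and prove the consistency of both estimators.

**A6.** There is a constant $L$ such that $\|\beta\|_1\leqslant L$, $\mathbb E\exp(u^2/L^2)\leqslant2$, and $\mathbb E\exp(x_j^2/L^2)\leqslant2$ for all $j$.

**Theorem 2.** *Assume A1 to A6 and $a:=\sqrt{\ln(2p)/\widetilde n}\to0$. Run the two algorithms in Appendix 2 with a parameter $h>0$ such that $h\to0$ and $a/h^2\to0$, for example $h=a^{1/3}$. Then the FSR estimator and $b_{Lasso}$ are both $\mathcal L_2$-consistent.*

No restricted eigenvalue condition is imposed on the sample. We do not claim that A6 is the weakest possible condition.

### Connection to previous work

The closest work is XHF. The expansion of the square, the use of Hölder's inequality and both comparisons in (3) appear in their proof of Theorem 2. Our contribution to part (a) is the observation that these steps suffice by themselves. Their two later papers (Xu et al., 2016b, 2016c) cover more general penalties and still start from the VC inequality. For part (b), XHF quote the consistency of the extremum estimator from Newey and McFadden (1994), a fixed-dimension theory. Lemma 1 proves it, with $p$ allowed to grow, by the same argument that handles the Lasso.

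Comparing the criterion at two points is the familiar "basic inequality" (Bühlmann and van de Geer, 2011). Chatterjee and Jafarov (2015) apply it to test errors in their analysis of a variant of two-fold cross-validation. Chetverikov et al. (2021) and Choudhury and Das (2025) obtain rates and limit theory for the Lasso refitted on the full sample after $K$-fold cross-validation. That is a harder problem, which we do not address.

The techniques in Lemma 1 are also known. For growing $p$, the lower bound on the sample norm is a first-moment form of the small-ball argument of Koltchinskii and Mendelson (2015). The separate treatment of the quadratic and noise terms follows Mendelson (2015). Sharper finite-sample results for OLS, under stronger moment conditions, are given by Oliveira (2016). Working in the span of the candidates is the viewpoint of linear aggregation (Tsybakov, 2003).

In Theorem 2, the entrywise comparison of Gram matrices is the device of Greenshtein and Ritov (2004). For the consistency of greedy regression, see Bühlmann (2006) and Zhang (2009).

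## 4. Examples

Each example satisfies A1 to A4. None is needed for the proofs.

**Example 1 (both halves of A5(ii) matter).** Let $n_t=n_s=m\to\infty$.

First take two standard normal regressors with correlation $1-m^{-2}$, jointly Gaussian with an independent standard normal $y$. Then $\beta=0$ and (4) holds with $r=2$. For $v=(1,-1)^T/\sqrt2$, the estimate $v^Tb_{train}$ is normal given $X_t$, with variance at least $1/\|X_tv\|_2^2$. Since $\mathbb E\|X_tv\|_2^2=1/m$, OLS is inconsistent.

Next take $p=1$ and $\pi=m^{-2}$. With a symmetric random sign, let

$$
(x,y)=\begin{cases}\pm(1,1)/\sqrt{2(1-\pi)}&\text{with probability }1-\pi,\\ \pm(1,-1)/\sqrt{2\pi}&\text{with probability }\pi.\end{cases}
$$

Then $\Sigma=1$ and $\beta=0$. With probability tending to one every observation has $y=x$, and then $b_{train}=b_{Lasso}=1$.

**Example 2 (FSR must stop early).** Let $n_t=n_s=m$ and $p=2m$, and let all regressors and $y$ be independent standard normals. Then $\beta=0$ and $\ln p/\widetilde n\to0$. Every minimizer $b$ of the training error has $X_tb=Y_t$, so $\|Y_t\|_2^2\leqslant\|X_t^TY_t\|_2\|b\|_2$. Since $\|X_t^TY_t\|_2^2/\|Y_t\|_2^2$ has the $\chi^2_p$ distribution, $\|b\|_2^2\geqslant\frac12-o_P(1)$. Thus the consistency clause of XHF's Theorem 4 fails if FSR is run until it minimizes the training error.

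**Example 3 (the intermediate bound in XHF).** XHF's Theorem 2 asserts (5), with probability $\varpi(1-1/n_t)$, after adding

$$
G=\left(\frac{\mathcal R_t(b_{train})}{1-\sqrt\epsilon}-\mathcal R_s(b_{train})\right)+\varsigma
$$

to the right side. Their proof works on the event $G\geqslant0$, where the assertion follows from (5). It also follows from (5) for every data set if the bracket is replaced by its absolute value, as it is in (2).

Without the absolute value, the stated probability can fail. Let $x=\pm1$ with equal probability. Independently, let $\omega$ equal each of $\pm100$ with probability $10^{-4}/2$, and $0$ otherwise. Put $y=(x+\omega)/\sqrt2$, so that (4) holds with $r=2$ and a finite $\tau$. Fix $n_t=100$ and $\varpi=1/2$, and let $n_s\to\infty$. XHF's formulas give $\epsilon=(1+2\ln100)/100<1$ and $\varsigma=O(n_s^{-1/2})$.

With probability at least $0.99$, every training value of $\omega$ is zero, so that $b_{train}=\beta$ and $e_t=0$. On this event, the law of large numbers gives $G\to-1/2$ and $\|e_s^TX_s\|_\infty/n_s\to0$. The proposed upper bound is then eventually negative. It therefore holds with probability at most $0.01+o(1)$, rather than $0.495$.

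## 5. Conclusion

The validated Lasso fits the test set at least as well as the unpenalized estimator and has no larger $\mathcal L_1$ norm. These two facts give a sharper, deterministic form of the XHF bound. The first fact also passes consistency from OLS to the Lasso, by the same lemma that proves the consistency of OLS. Neither conclusion requires a bound on the generalization error in terms of the training error.

## Appendix 1

**Proof of Lemma 1.** Let $(x_i,u_i)_{i\leqslant m}$ be the regressors and errors in the set concerned, and write

$$
\|v\|_m^2=\frac1m\sum_i(x_i^Tv)^2,\qquad N(v)=\frac1m\sum_iu_ix_i^Tv .
$$

We claim that there are a constant $c>0$ and a nonnegative $\delta=o_P(1)$ such that, with probability tending to one,

$$
\|v\|_m\geqslant c\|v\|_\Sigma\quad\text{and}\quad|N(v)|\leqslant\delta\|v\|_m\qquad\text{for all }v\in V. \tag{7}
$$

The lemma follows from the claim. Since $\mathcal R(\beta+v)=\mathcal R(\beta)+\|v\|_m^2-2N(v)$, the hypothesis on $\hat v$ and (7) give $(\|\hat v\|_m-\delta)^2\leqslant(\|w\|_m+\delta)^2$. Hence

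$$
c\|\hat v\|_\Sigma\leqslant\|w\|_m+2\delta .
$$

By independence, $\mathbb E(\|w\|_m^2\mid w)=\|w\|_\Sigma^2=o_P(1)$, so the right side is $o_P(1)$ by the conditional Markov inequality.

*The claim under A5(i).* By the law of large numbers, $m^{-1}\sum_ix_ix_i^T\to\Sigma$ and $m^{-1}\sum_iu_ix_i\to0$. As $\Sigma$ is nonsingular, (7) holds on all of $\mathbb R^p$ with $c=1/2$.

*The claim under A5(ii).* We use the textbook symmetrization and contraction inequalities (Boucheron et al., 2013, chapter 11). Together they say that, for i.i.d. integrable vectors $z_i$, independent uniform signs $\xi_i$, and a $1$-Lipschitz function $\phi$ with $\phi(0)=0$,

$$
\mathbb E\sup_{\|\theta\|_2\leqslant1}\Big(\mathbb E\phi(z^T\theta)-\frac1m\sum_i\phi(z_i^T\theta)\Big)
\leqslant2\,\mathbb E\Big\|\frac1m\sum_i\xi_iz_i\Big\|_2 . \tag{8}
$$

Condition on $V$ and let $d=\dim V$, which we may assume is positive. Let $\theta\in\mathbb R^d$ be the coordinates of $v\in V$ in a $\Sigma$-orthonormal basis. Then $\|v\|_\Sigma=\|\theta\|_2$ and $x^Tv=z^T\theta$, where $\mathbb Ezz^T=I_d$ and $\mathbb Euz=0$.

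For the first half of (7), let $\|v\|_\Sigma=1$ and $f=x^Tv$. Setting $b=kv$ in (4), dividing by $k^2$ and letting $k\to\infty$ gives $\mathbb E|f|^{2r}\leqslant\tau^r$. By Hölder's inequality,

$$
1=(\mathbb Ef^2)^{2r-1}\leqslant(\mathbb E|f|)^{2r-2}\,\mathbb E|f|^{2r},
$$

so $\mathbb E|f|\geqslant\tau^{-r/(2r-2)}=:2c$. Let $D\geqslant0$ be the supremum in (8) with $\phi=|\cdot|$. Since $\mathbb E\|z\|_2^2=d$, inequality (8) gives $\mathbb ED\leqslant2\sqrt{d/m}$. On the event $D\leqslant c$,

$$
\|v\|_m\geqslant\frac1m\sum_i|x_i^Tv|\geqslant c\|v\|_\Sigma\qquad\text{for all }v\in V.
$$

For the second half, let $M=(m/d)^{1/4}$ and write $u=u'+u''$ with $u'=u\mathbf 1\{|u|\leqslant M\}$. By A2, $\mathbb Eu^2\leqslant\mathbb Ey^2=1$. Thus (4) at $b=\beta$ gives $\mathbb E|u|^{2r}\leqslant\tau^r$, and so

$$
\mathbb E(u'')^2\leqslant\tau^rM^{2-2r}=:\eta .
$$

Since $\mathbb Eu'z=-\mathbb Eu''z$, Bessel's inequality gives $\|\mathbb Eu'z\|_2^2\leqslant\eta$. Put

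$$
A=\Big\|\frac1m\sum_iu_i'z_i\Big\|_2,\qquad B=\Big(\frac1m\sum_i(u_i'')^2\Big)^{1/2}.
$$

Then $\mathbb EA^2\leqslant\eta+M^2d/m=\eta+\sqrt{d/m}$ and $\mathbb EB^2\leqslant\eta$. By the Cauchy–Schwarz inequality, on the event $D\leqslant c$,

$$
|N(v)|\leqslant A\|v\|_\Sigma+B\|v\|_m\leqslant(A/c+B)\|v\|_m .
$$

Because $d/m=o_P(1)$, the conditional Markov inequality shows that $D$, $A$ and $B$ are all $o_P(1)$. This proves (7) with $\delta=A/c+B$. $\square$

**Proof of Theorem 1.** (a) The first inequality in (3) reads $\|e_s+X_s\Delta\|_2^2\leqslant\|e_s\|_2^2$, and the second gives $\|\Delta\|_1\leqslant2\|b_{train}\|_1$. Hence

$$
\|X_s\Delta\|_2^2\leqslant-2e_s^TX_s\Delta\leqslant2\|e_s^TX_s\|_\infty\|\Delta\|_1\leqslant4\|e_s^TX_s\|_\infty\|b_{train}\|_1 .
$$

This is (5), and (6) follows. The other two terms in (2) are nonnegative.

(b) Apply Lemma 1 twice with $V=\mathbb R^p$. On the training set, $\mathcal R_t(b_{train})\leqslant\mathcal R_t(\beta)$, so the choice $w=0$ gives $\|b_{train}-\beta\|_\Sigma=o_P(1)$. On the test set, $\mathcal R_s(b_{Lasso})\leqslant\mathcal R_s(b_{train})$, so the choice $w=b_{train}-\beta$ gives $\|b_{Lasso}-\beta\|_\Sigma=o_P(1)$. By A5, $\|\cdot\|_2$ is at most a constant multiple of $\|\cdot\|_\Sigma$. $\square$

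**Proof of Theorem 2.** Let $u_t=Y_t-X_t\beta$, and let $g$ be the largest absolute entry of $X_t^TX_t/n_t-\Sigma$ and of $X_t^Tu_t/n_t$. By A6, each product $W=x_jx_k$ or $W=x_ju$ satisfies $\mathbb E\exp(|W|/L^2)\leqslant2$. For the mean $\overline W$ of $n_t$ independent copies of such a variable, Bernstein's inequality (Vershynin, 2018, section 2.8) states that

$$
\mathrm P\big(|\overline W-\mathbb EW|>L^2\zeta\big)\leqslant2\exp\big(-c_0n_t\min\{\zeta^2,\zeta\}\big),\qquad\zeta>0,
$$

where $c_0>0$ is an absolute constant. A union bound gives $g=O_P(a)=o_P(h^2)$. Also $\mathcal R_t(0)=O_P(1)$, because its mean is $1$.

Let $b$ be either the Lasso $b_h$ at penalty $h$ or the FSR estimator. Put $v=b-\beta$ and $q=X_t^T(Y_t-X_tb)/n_t$. In both cases

$$
\|q\|_\infty\leqslant h\qquad\text{and}\qquad b^Tq\geqslant0 .
$$

For the Lasso, this holds because $2q/h$ is a subgradient of $\|\cdot\|_1$ at $b$. For FSR, it follows from the stopping rule and the normal equations. Therefore

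$$
\frac1{n_t}\|X_tv\|_2^2=\frac1{n_t}v^TX_t^Tu_t-b^Tq+\beta^Tq\leqslant g\|v\|_1+hL,
$$

and hence

$$
\|v\|_\Sigma^2\leqslant g\|v\|_1^2+g\|v\|_1+hL. \tag{9}
$$

Next we bound $\|v\|_1$. For the Lasso, comparison with $0$ in (1) gives $\|v\|_1\leqslant\mathcal R_t(0)/h+L$. For FSR, each step lowers $\mathcal R_t$ by at least $h^2/(1+g)$, since adjusting the new coefficient alone would do so. The number of selected variables is thus $k\leqslant(1+g)\mathcal R_t(0)/h^2$. Splitting $v$ into selected and unselected coordinates gives $\|v\|_1\leqslant\sqrt k\,\|v\|_2+L$.

By A5, in both cases $\|v\|_1\leqslant O_P(1/h)(1+\|v\|_\Sigma)$. Substituting in (9) gives $\|v\|_\Sigma^2\leqslant o_P(1)(1+\|v\|_\Sigma)^2$, so $\|v\|_\Sigma=o_P(1)$. In particular, FSR is $\mathcal L_2$-consistent.

Finally, $b_\lambda=0$ whenever $\lambda>2\|X_t^TY_t\|_\infty/n_t$. By the Cauchy–Schwarz inequality, this threshold is at most $2\sqrt{(1+g)\mathcal R_t(0)}=O_P(1)$. Hence

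$$
V=\operatorname{span}\{b_\lambda-\beta:\lambda=0,h,2h,\dots\}
$$

has dimension $O_P(1/h)$. This is $o_P(n_s)$, because $1/(hn_s)\leqslant a^2/(h\ln2)\to0$. The subspace $V$ depends only on the training set, and $\mathcal R_s(b_{Lasso})\leqslant\mathcal R_s(b_h)$. Lemma 1 on the test set, with $w=b_h-\beta$, gives $\|b_{Lasso}-\beta\|_\Sigma=o_P(1)$. By A5, $b_{Lasso}$ is $\mathcal L_2$-consistent. $\square$

## Appendix 2

**Forward selection regression with threshold $h$**

1. Begin with no selected variables and $b=0$.
2. Compute $q=X_t^T(Y_t-X_tb)/n_t$, without rescaling the residual. If $\|q\|_\infty\leqslant h$, return $b$.
3. Otherwise select a variable $j$ that maximizes $|q_j|$, refit $b$ by least squares on all selected variables, and go to step 2.

**Validated Lasso with step size $h$**

1. On the training set, solve (1) for $\lambda=0,h,2h,\dots$, stopping at the first $\lambda$ with $b_\lambda=0$.
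2. Return a solution with the smallest value of $\mathcal R_s$.
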